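\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\title{Limits of Bias Reduction with Few Solves\\ in Smooth Sample-Based Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract }
The optimal value of a sample average approximation (SAA) is biased downward. Dentcheva and Lin proposed kernel smoothing as a correction which, unlike the jackknife, needs only one optimization. We determine how much any correction can achieve with $k$ optimizations. We consider problems whose optimal value is a smooth function of the mean of a light-tailed vector of effective dimension $d$, with $N\ge d$ observations. The estimator accesses the objective only through $k$ adaptively chosen solves, each reporting the optimal value and its sensitivities up to order $q$. For fixed $k$ and $q$ and sufficient smoothness, the least worst-case root-mean-square error has order $N^{-1/2}+(d/N)^{k(q+1)}$. The second term also bounds the worst-case bias from below, unless the standard deviation exceeds a threshold whose exact exponent we find. The lower bound is realized by convex problems with normal data. In particular, no smoothing rule that uses one optimal value improves the worst-case order $d/N$ of the SAA bias without a variance of order $d/N$. In contrast, solving once with exponential weights and evaluating the solution on the unweighted sample gives bias $O((d/N)^2)$ and variance $O(1/N)$.

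\medskip
\textbf{Keywords }
Stochastic programming, sample average approximation, bias reduction, smoothing, jackknife, oracle complexity.

\section{Introduction}

Let $X_1,\dots,X_N$ be independent copies of a random vector $X$ in $\Rb^m$. We wish to estimate
\begin{equation}\label{p:basic}
\theta=\min_{u\in U}\Eb[F(u,X)].
\end{equation}
The sample average approximation
\[
\theta_{SAA}^{(N)}=\min_{u\in U}\frac1N\sum_{i=1}^N F(u,X_i)
\]
satisfies $\Eb[\theta_{SAA}^{(N)}]\le\theta$ (see \cite{MMW}). Dentcheva and Lin \cite{DL} replace it by
\begin{equation}\label{p:kernel}
\theta_K^{(N)}=\min_{u\in U}\frac1N\sum_{i=1}^N\int F(u,X_i+hz)K(z)\,dz .
\end{equation}
Suppose that $F(u,\cdot)$ is convex with a suitable modulus of continuity and that the SAA bias is not zero. They prove that \eqref{p:kernel} is then no more biased than SAA for all bandwidths $h$ below a number $h^*$, which depends on the unknown bias. The choice of $h$ is left open. Their motivation is computational: the jackknife solves $N+1$ problems, whereas \eqref{p:kernel} solves one. They expect the benefit to be largest in high dimension with few data. This raises the question of how much bias one solve, or $k$ solves, can remove.

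Smoothing is studied further in \cite{AN,DLP}. Other inexpensive corrections of in-sample optimism use derivatives at one solution \cite{ILW} or perturbed problems \cite{GHR}. Higher derivatives with respect to the data weights replace refitting in \cite{GJB}, and \cite{LL} constructs confidence intervals from few resamples.

The closest results concern smooth functionals of a $d$-dimensional parameter. For a known functional of smoothness $s$ in a Gaussian shift model, the minimax error is $N^{-1/2}+(d/N)^{s/2}$ \cite{KZ}; see \cite{CK} for recent developments. Combining plug-in values from different sample sizes is a classical device, analyzed in \cite{JH}. For functionals of a Gaussian covariance with effective rank $d$, Koltchinskii \cite[Theorem 2.3]{Kol} obtains the error $N^{-1/2}+(d/N)^{(k+1)/2}$ from $k$ plug-in values when the smoothness is $k+1$. The jackknife in growing dimension is treated in \cite{LSMDW}, and general inequalities between bias and variance are given in \cite{DS}. The minimax lower bounds in \cite{KZ,Kol} put no restriction on computation. When $d\le N^\alpha$ with $\alpha<1$, they reduce to $N^{-1/2}$ for large $s$. We know of no published bound showing that a limited number of solves forces a larger error.

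Our goal is to prove such a bound and to match it. The problem class and the notion of a solve of order $q$ are defined in Section~\ref{s:model}. Order $0$ reports the optimal value, order $1$ adds the solution and its cost in every scenario, and higher orders add further sensitivities. Put
\begin{equation}\label{e:exponents}
\tau=\frac dN,\qquad r=k(q+1),\qquad
\rho=\begin{cases}k-\frac12&\text{if } q=0,\\ r-1&\text{if } q\ge1.\end{cases}
\end{equation}
For fixed $k$ and $q$, for $d\le N$, and in the worst case over the class, we prove the following.
\begin{itemize}
\item Every estimator with $k$ solves of order $q$ and standard deviation at most $c\tau^\rho$ has bias at least $c\tau^r$. This holds for every degree of smoothness (Theorem~\ref{t:lower}).
\item With smoothness at least $2r$, an explicit estimator has bias $O(\tau^r)$ and standard deviation $O(N^{-1/2})$ (Theorem~\ref{t:upper}).
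\item With smoothness at least $2r+2$, the exponent $\rho$ is exact in the range $\tau^\rho\ge N^{-1/2}$ (Theorem~\ref{t:threshold}).
\end{itemize}

The lower bound uses integration by parts against a prior, as in the van Trees inequality \cite{GL}. It also uses the standard treatment of adaptive linear observations in information-based complexity \cite{TWW}. The upper bound uses Rubin's Bayesian bootstrap weights \cite{Rub}. Evaluating a resampled fit on the original sample is known from bootstrap information criteria \cite{CS}.

Section~\ref{s:model} introduces the problems and the estimators. Section~\ref{s:lower} proves the lower bound, and Section~\ref{s:upper} shows that it is attained. In Section~\ref{s:appl}, we apply the results to kernel smoothing and to particular optimization models.

\section{Estimators with a limited number of solves}\label{s:model}

We consider objectives of the form
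\[
F(u,x)=\varphi(u)+\langle b(u),\Phi(x)\rangle ,
\]
where $\Phi$ is a measurable map into a Euclidean space of arbitrary dimension. We assume that the minimum in
\[
\psi(y)=\min_{u\in U}\big\{\varphi(u)+\langle b(u),y\rangle\big\}
\]
is attained for every $y$. If the distribution of $X$ is replaced by a measure $Q$, the optimal value becomes $\psi(y_Q)$, where $y_Q=\int\Phi\,dQ$. We write $\bar y=\Eb[\Phi(X)]$ and $\xi=\Phi(X)-\bar y$, so that $\theta=\psi(\bar y)$. The norm of a multilinear form is the supremum of its absolute value over unit vectors.

For integers $d\ge1$ and $s\ge2$, the class $\Pc(d,s)$ consists of all such problems that satisfy the following conditions.
\begin{itemize}
\item[(a1)] The function $\psi$ is $s$ times continuously differentiable, $|\psi(\bar y)|\le1$, $\|D\psi(\bar y)\|\le1$, and $\|D^j\psi(y)\|\le1$ for all $y$ and $2\le j\le s$.
\item[(a2)] $\Eb\langle\xi,z\rangle^2\le\|z\|^2$ for all $z$, and $\Eb\exp\big(\|\xi\|^2/(4d)\big)\le2$.
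\end{itemize}
A standard normal vector in $\Rb^d$ satisfies (a2). By Taylor's formula, the SAA bias on $\Pc(d,s)$ is at most $\Eb\|\xi\|^2/(2N)=O(\tau)$ in absolute value.

\begin{definition}\label{d:solve}
Let $0\le q\le s$. A \emph{solve of order $q$} at a probability measure $Q$ reports the optimal value $\psi(y_Q)$ and, for $1\le p\le q$, the function
\begin{equation}\label{e:sens}
(x_1,\dots,x_p)\mapsto D^p\psi(y_Q)\big[\Phi(x_1)-y_Q,\dots,\Phi(x_p)-y_Q\big].
\end{equation}
If $q\ge1$, it also reports an optimal solution $\hat u$ and, for every $x$, those derivatives of $F(\cdot,x)$ at $\hat u$ of order at most $q$ that exist. Nothing is reported if $y_Q$ does not exist.

A \emph{$(k,q)$-estimator} performs $k$ solves of order $q$. Each measure $Q$, and the final output, is a measurable function of the sample, an independent random seed, and the earlier reports. The estimator may know $d$, $s$ and $U$, but it has no other access to $F$.
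\end{definition}

The function \eqref{e:sens} is the mixed derivative of the optimal value in the directions $\delta_{x_i}-Q$. For $p=1$, it equals $F(\hat u,x_1)-\psi(y_Q)$, because $D\psi(y_Q)=b(\hat u)$.

SAA is a $(1,0)$-estimator. So is \eqref{p:kernel}, with any kernel and bandwidth computed from the sample. The jackknife is an $(N+1,0)$-estimator, and $k$-fold cross-validation is a $(k,1)$-estimator. A correction computed from gradients and Hessians at the SAA solution gives a $(1,2)$-estimator.

For an estimator $T$, we set
\[
B(T)=\sup_{\Pc(d,s)}\big|\Eb[T]-\theta\big|,\qquad
\sigma(T)=\sup_{\Pc(d,s)}\big(\Var T\big)^{1/2}.
\]
Throughout the paper, $c$, $C$ and $N_0$ denote positive constants that depend only on $k$, $q$ and $s$ and may change from line to line. \emph{All statements assume $N\ge N_0$ and $1\le d\le N$.} We use the notation \eqref{e:exponents} and write $\nu=q+1$.

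\section{A lower bound for the bias}\label{s:lower}

We construct problems whose value function contains a random polynomial of degree $r$ in $t=\|y-\mu\|^2$, where $\mu$ is the mean of the data. The optimal value corresponds to $t=0$. A random perturbation hides $\mu$, so that the solves typically take place at $t\ge c\tau$. The estimator must then extrapolate a polynomial with $r+1$ coefficients from $r$ conditions.

\subsection{A random family of convex problems}

For $a\in\Rb^{r+1}$, let $g_a(z)=\sum_{i=0}^r a_iz^i$. Let $\Ic=\{(i,p): i\ge0,\ p\ge1,\ i+p\le r\}$. We draw the following objects independently:
\begin{itemize}
\item a vector $a$ with density $f(a)=\prod_{i=0}^r\cos^2(\pi a_i/2)$ on $[-1,1]^{r+1}$;
\item a vector $\mu\sim\mathcal N(0,I_d/N)$;
\item tensors $G_{ip}\in(\Rb^d)^{\otimes p}$, $(i,p)\in\Ic$, with independent $\mathcal N(0,1/N)$ entries.
\end{itemize}
Given these objects, the data are distributed as $\mathcal N(\mu,I_d)$. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,9]$ and to $0$ on $[16,\infty)$. With constants $\kappa,\varepsilon>0$, define
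\begin{multline}\label{e:psi}
\psi(y)=-\kappa\sqrt{1+\|y\|^2}\\
+\varepsilon\chi(\|y\|^2)\Big\{g_a\big(\|y\|^2-2\langle\mu,y\rangle\big)
+\sum_{(i,p)\in\Ic}\|y\|^{2i}\langle G_{ip},y^{\otimes p}\rangle\Big\}.
\end{multline}
Let $\Gc$ be the event that $\|\mu\|\le3$ and that every $G_{ip}$, viewed as a multilinear form, has norm at most $C_0$. This event does not involve $a$.

\begin{proposition}\label{p:family}
The constants $C_0,\kappa,\varepsilon$ can be chosen, depending only on $k,q,s$, so that $\Pb(\Gc^c)\le e^{-N}$ and the following holds on $\Gc$. The function \eqref{e:psi} is the value function of a problem in $\Pc(d,s)$ with
\[
U=\{u\in\Rb^d:\|u\|\le\kappa\},\qquad F(u,x)=\varphi(u)+\langle u,x\rangle,
\]
where $\varphi$ is convex and continuous on $U$. The report of a solve of order $q$ is determined by $y_Q$ and $D^p\psi(y_Q)$, $0\le p\le q$.
\end{proposition}

\begin{proof}
Since $\Eb\|\mu\|\le1$, Gaussian concentration gives $\Pb(\|\mu\|>3)\le e^{-2N}$. The unit sphere has a $1/(2p)$-net with at most $(1+4p)^d$ points, and the norm of a $p$-linear form is at most twice its largest absolute value on $p$-tuples from this net. Hence,
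\[
\Pb(\|G_{ip}\|>C_0)\le2(1+4p)^{pd}e^{-NC_0^2/8}\le e^{-2N}
\]
for large $C_0$, because $d\le N$. This proves the bound on $\Pb(\Gc^c)$.

On $\Gc$, the functions $\|y\|^2$, $\langle\mu,y\rangle$ and $\langle G_{ip},y^{\otimes p}\rangle$ and all their derivatives are bounded by $C$ for $\|y\|\le4$. Therefore, the second line of \eqref{e:psi} and its derivatives up to order $s$ are bounded by $C\varepsilon$. They vanish for $\|y\|\ge4$.

The restriction of $\sqrt{1+\|y\|^2}$ to a line has the form $\sqrt{\alpha^2+t^2}$ with $\alpha\ge1$. By polarization, its derivatives of orders $1,\dots,s$ are bounded independently of $d$. Its Hessian is at least $17^{-3/2}I_d$ for $\|y\|\le4$. We choose first $\kappa$ and then $\varepsilon$ small. Then (a1) holds, and $D^2\psi$ is negative definite everywhere. Condition (a2) holds with $\Phi(x)=x$.

Define $\varphi(u)=\sup_y\{\psi(y)-\langle u,y\rangle\}$. Since $\psi(y)+\kappa\|y\|$ is bounded, this closed convex function is finite exactly on $U$. Near the boundary of $U$, it coincides with the function $-\sqrt{\kappa^2-\|u\|^2}$ obtained for $\varepsilon=0$, so it is continuous on $U$. By conjugate duality,
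\[
\psi(y)=\min_{u\in U}\{\varphi(u)+\langle u,y\rangle\},
\]
with the unique solution $\hat u=\nabla\psi(y)$. Finally, $\varphi(\hat u)=\psi(y)-\langle\hat u,y\rangle$, and $-\nabla\varphi$ is the inverse of $\nabla\psi$ near $\hat u$. By the inverse function theorem, $y$ and the derivatives of $\psi$ at $y$ up to order $q\ge1$ determine those of $\varphi$ at $\hat u$ up to order $q$.
\end{proof}

We now fix a $(k,q)$-estimator $T$ with finite $B(T)$ and $\sigma(T)$. By Proposition~\ref{p:family}, we may assume that it selects points $y_1,\dots,y_k\in\Rb^d$ adaptively and receives $D^p\psi(y_j)$ for $0\le p\le q$. The answer at a point of norm larger than $4$ is known in advance. We may therefore replace such a point by $0$ and assume $\|y_j\|\le4$. We extend the selection rules measurably to answers that cannot occur on $\Gc$, so that the points $y_j$ are also defined outside $\Gc$. Put
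\[
t_j=\|y_j-\mu\|^2,\qquad M=\max_{j\le k}t_j .
\]
On $\Gc$, we have $M\le49$. In the rest of this section, expectations are taken over the random problem, the sample and the seed.

\subsection{The solves stay away from the mean}

\begin{proposition}\label{p:away}
We have
\[
\Eb[\one_\Gc M^\nu]\ge c\tau^\nu
\qquad\text{and}\qquad
\Eb\Big[\one_\Gc\prod_{j=1}^k t_j^\nu\Big]\ge c\,\tau^{r-\nu}\,\Eb[\one_\Gc M^\nu].
\]
\end{proposition}

\begin{proof}
We show that $\mu$ cannot be located even from the sample and the entire function $\psi$. Put
\[
c_{ip}=\binom{i+p}{p}(-2)^pa_{i+p},\qquad Y_{ip}=c_{ip}\,\mu^{\otimes p}+G_{ip}.
\]
By the binomial formula, the expression in braces in \eqref{e:psi} equals
\[
g_a(\|y\|^2)+\sum_{(i,p)\in\Ic}\|y\|^{2i}\langle Y_{ip},y^{\otimes p}\rangle .
\]
Let $\Fc$ be generated by $a$, all $Y_{ip}$, the sample and the seed. Then $\psi$ and $y_1,\dots,y_k$ are $\Fc$-measurable. By Bayes' formula, the conditional density $\omega$ of $\mu$ given $\Fc$ is proportional to $e^{-NJ}$, where
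\[
J(z)=\|z\|^2-\langle\bar X,z\rangle
+\sum_{(i,p)\in\Ic}\Big(\tfrac12c_{ip}^2\|z\|^{2p}-c_{ip}\langle Y_{ip},z^{\otimes p}\rangle\Big)
\]
and $\bar X$ is the sample mean.

For a suitable constant $C_1$, the $\Fc$-measurable event $\Gc'=\{\max_{\Ic}\|Y_{ip}\|\le C_1\}$ contains $\Gc$. On $\Gc'$, we have $\|D^2J(z)\|\le2C_2$ for $\|z\|\le4$, with a constant $C_2>0$. If $\|z\|\le3$ and $\|h\|^2\le\tau$, it follows that
\[
J(z+h)+J(z-h)\le2J(z)+2C_2\tau .
\]
The inequality between the arithmetic and geometric means and the relation $N\tau=d$ give
\[
\omega(z+h)+\omega(z-h)\ge2e^{-C_2d}\omega(z).
\]
Integrating over $h$, we obtain
\[
\omega(z)\le\frac{e^{C_2d}}{\operatorname{vol}\{h:\|h\|^2\le\tau\}}\qquad\text{for }\|z\|\le3 .
\]
Set $\eta=e^{-C_2}/(2k)$. On $\Gc'$, for every $j$,
\[
\Pb\big(\|\mu\|\le3,\ t_j\le\eta^2\tau\mid\Fc\big)\le(\eta e^{C_2})^d\le\frac1{2k}.
\]
Thus, the event $\Ac=\Gc\cap\{\min_jt_j>\eta^2\tau\}$ satisfies $\Pb(\Gc\setminus\Ac\mid\Fc)\le\frac12$ almost surely.

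Consider the $\Fc$-measurable variable $W=\tau+\max_{i,j}\|y_i-y_j\|^2$. It satisfies $1/N\le\tau\le W\le65$. By the triangle inequality,
\[
W\le(\eta^{-2}+4)M\ \text{ on }\Ac,\qquad M\le2W\ \text{ on }\Gc\setminus\Ac .
\]
Conditioning on $\Fc$, we get, for $N\ge N_0$,
\[
\Eb[\one_\Ac W^\nu]\ge\tfrac12\Eb[W^\nu]-65^\nu e^{-N}\ge\tfrac14\Eb[W^\nu].
\]
Hence, $\Eb[\one_\Ac M^\nu]\ge c\,\Eb[W^\nu]\ge c\tau^\nu$, which proves the first claim. Furthermore,
\[
\Eb[\one_\Gc M^\nu]\le\Eb[\one_\Ac M^\nu]+2^\nu\Eb[W^\nu]\le C\,\Eb[\one_\Ac M^\nu].
\]
On $\Ac$, we have $\prod_jt_j^\nu\ge(\eta^2\tau)^{r-\nu}M^\nu$, and the second claim follows.
\end{proof}

\subsection{The error of extrapolation}

\begin{proposition}\label{p:extrap}
We have
\[
\Eb\Big[\one_\Gc\prod_{j=1}^k t_j^\nu\Big]\le C\,B(T)+C\,\sigma(T)\big(\Eb[\one_\Gc M^2]\big)^{1/2}.
\]
\end{proposition}

\begin{proof}
Fix $\mu$ and the tensors $G_{ip}$ so that $\Gc$ holds, and fix the sample and the seed. These objects are jointly independent of $a$, and $\psi$ is affine in $a$.

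Let $\mathcal S$ be the affine subspace of all coefficient vectors that produce the observed answers at $y_1,\dots,y_k$. Given the answers, $a$ has density proportional to $f$ with respect to the Lebesgue measure on $\mathcal S$. To see this, reveal the scalar components of the answers one at a time. Each is an affine function of $a$ whose coefficients are determined by the earlier components. Either it is constant on the current subspace, or Fubini's theorem shows that conditioning on it restricts the density to a hyperplane of that subspace.

Define $v\in\Rb^{r+1}$ by
\[
g_v(z)=\prod_{j=1}^k\big(z+\|\mu\|^2-t_j\big)^\nu .
\]
The function
\[
g_v\big(\|y\|^2-2\langle\mu,y\rangle\big)=\prod_{j=1}^k\big(\|y-\mu\|^2-t_j\big)^\nu
\]
vanishes at every $y_j$, together with its derivatives up to order $q$. Therefore, $v$ is parallel to $\mathcal S$. The quantities $T$, $t_j$ and $v$ are constant on $\mathcal S$. On the other hand, $\chi(\|\mu\|^2)=1$, so the derivative of $\theta=\psi(\mu)$ with respect to $a$ in the direction $v$ is $\varepsilon(-1)^r\prod_jt_j^\nu$.

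The density $f$, extended by zero, is continuously differentiable and has compact support. Its score $\Lambda=\nabla\log f(a)$ satisfies $\Eb\|\Lambda\|^2=(r+1)\pi^2$. Integration by parts on $\mathcal S$ gives
\[
\int_{\mathcal S}(T-\theta)\,\partial_vf=\int_{\mathcal S}(\partial_v\theta)\,f .
\]
We normalize and average over the answers and over the objects fixed at the beginning. The result is
\begin{equation}\label{e:ibp}
\Eb\big[\one_\Gc(T-\theta)\langle v,\Lambda\rangle\big]=\varepsilon(-1)^r\,\Eb\Big[\one_\Gc\prod_{j=1}^kt_j^\nu\Big].
\end{equation}

Let $\bar T$ be the conditional expectation of $T$ given $a$, $\mu$ and the tensors $G_{ip}$. Let $v_0$ be defined like $v$, with every $t_j$ replaced by $0$. On $\Gc$, we have
\[
|\bar T-\theta|\le B(T),\qquad\|v\|\le C,\qquad\|v-v_0\|\le CM .
\]
Since $\langle v_0,\Lambda\rangle$ depends only on $\mu$ and $a$, the left-hand side of \eqref{e:ibp} equals
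\[
\Eb\big[\one_\Gc(\bar T-\theta)\langle v,\Lambda\rangle\big]+\Eb\big[\one_\Gc(T-\bar T)\langle v-v_0,\Lambda\rangle\big].
\]
The first term is at most $CB(T)$ in absolute value. By the Cauchy--Schwarz inequality, the second is at most
\[
C\big(\Eb[\one_\Gc(T-\bar T)^2\|\Lambda\|^2]\big)^{1/2}\big(\Eb[\one_\Gc M^2]\big)^{1/2}.
\]
Conditioning on the problem bounds the first expectation here by $\sigma(T)^2\,\Eb\|\Lambda\|^2$.
\end{proof}

\begin{theorem}\label{t:lower}
Let $k\ge1$, $q\ge0$ and $s\ge\max\{q,2\}$. There is a constant $c>0$ such that, for $N\ge N_0$ and $1\le d\le N$, every $(k,q)$-estimator $T$ satisfies
\[
\sigma(T)\le c\Big(\frac dN\Big)^{\rho}\quad\Longrightarrow\quad B(T)\ge c\Big(\frac dN\Big)^{k(q+1)} .
\]
The same holds when the suprema defining $B$ and $\sigma$ are taken only over the convex problems of Proposition~\ref{p:family}.
\end{theorem}

\begin{proof}
Put $\bar m=\Eb[\one_\Gc M^\nu]$, so that $\bar m\ge c\tau^\nu$ by Proposition~\ref{p:away}. If $q=0$, the bound $M\le49$ gives
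\[
\big(\Eb[\one_\Gc M^2]\big)^{1/2}\le7\,\bar m^{1/2}\le C\bar m\,\tau^{-1/2}.
\]
If $q\ge1$, then $\nu\ge2$, and Jensen's inequality gives
\[
\big(\Eb[\one_\Gc M^2]\big)^{1/2}\le\bar m^{1/\nu}\le C\bar m\,\tau^{1-\nu}.
\]
In both cases, the right-hand side is $C\bar m\,\tau^{r-\nu-\rho}$. Propositions~\ref{p:away} and~\ref{p:extrap} now yield
\[
B(T)\ge\bar m\,\tau^{r-\nu}\big(c-C\sigma(T)\tau^{-\rho}\big).
\]
If $\sigma(T)\tau^{-\rho}$ is below a sufficiently small constant, the right-hand side is at least $c\tau^r$. Only the problems of Proposition~\ref{p:family} were used.
\end{proof}

\section{Estimators attaining the bound}\label{s:upper}

Let $n\ge q+2$, and let $V_1,\dots,V_n$ be independent standard exponential variables, independent of the sample. For a vector $v$, write $v_+=\sum_iv_i$. We put $w=V/V_+$ and perform one solve at $\sum_{i\le n}w_i\delta_{X_i}$. Define
\[
\Gamma(v)=\min_{u\in U}\sum_{i=1}^nv_iF(u,X_i),\qquad v\in[0,\infty)^n .
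\]
For $0\le l\le q$, let $Z_{n,l}$ be the average of $\partial_{i_1}\cdots\partial_{i_l}\Gamma(w)$ over all $l$-tuples of distinct indices. If $\hat u$ is the solution of the weighted problem, then
\[
Z_{n,0}=\sum_{i=1}^nw_iF(\hat u,X_i),\qquad Z_{n,1}=\frac1n\sum_{i=1}^nF(\hat u,X_i).
\]

In the analysis, we translate $\Phi$ and $\psi$ so that $\bar y=0$. This does not change any report. Then $\xi_i=\Phi(X_i)$, $\theta=\psi(0)$, and
\begin{equation}\label{e:persp}
\Gamma(v)=v_+\,\psi\Big(\frac1{v_+}\sum_iv_i\xi_i\Big).
\end{equation}
Write $S=\sum_iw_i\xi_i$ and $(x)_l=x(x-1)\cdots(x-l+1)$. We have
\[
\Gamma(w+h)=(1+h_+)\,\psi\Big(S+\frac{\sum_ih_i(\xi_i-S)}{1+h_+}\Big).
\]
Expanding $\psi$ at $S$, we obtain, for a set $I$ of $l$ indices,
\begin{equation}\label{e:deriv}
\Big(\prod_{i\in I}\partial_i\Big)\Gamma(w)=\sum_{I'\subseteq I}(1-|I'|)_{l-|I'|}\;D^{|I'|}\psi(S)\big[\xi_i-S:\ i\in I'\big].
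\end{equation}
Thus, one solve of order $q$ provides all of $Z_{n,0},\dots,Z_{n,q}$. The next statement shows that, in expectation, it does the work of $q+1$ solves with different sample sizes.

\begin{proposition}\label{p:identity}
Let $H_n=\Eb[Z_{n,0}]$. For $0\le l\le q$,
\begin{equation}\label{e:jack}
\Eb[Z_{n,l}]=\frac{(n-1)!}{(n-l)!}\sum_{j=0}^l(-1)^j\binom lj(n-j)H_{n-j}.
\end{equation}
The identity remains true if $\psi$ in \eqref{e:persp} is any $q$ times continuously differentiable function whose derivatives of orders $0,\dots,q$ grow at most polynomially.
\end{proposition}

\begin{proof}
If $g$ is continuously differentiable on $[0,\infty)$ and $g,g'$ grow at most polynomially, integration by parts gives
\begin{equation}\label{e:stein}
\Eb[g'(V_1)]=\Eb[g(V_1)]-g(0).
\end{equation}
We apply this to $\Gamma$ in each of the variables $v_1,\dots,v_l$, keeping the sample and $V_{l+1},\dots,V_n$ fixed. The sum of independent standard exponential variables is independent of their normalized vector. Hence, the expectation of $\Gamma(V)$ with $j$ coordinates set to zero is $(n-j)H_{n-j}$, and
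\[
\Eb[\partial_1\cdots\partial_l\Gamma(V)]=\sum_{j=0}^l(-1)^j\binom lj(n-j)H_{n-j}.
\]
The derivative on the left is homogeneous of degree $1-l$. By independence and exchangeability, its expectation is $\Eb[V_+^{1-l}]\,\Eb[Z_{n,l}]$, and $\Eb[V_+^{1-l}]=(n-l)!/(n-1)!$. All terms are integrable by \eqref{e:deriv} and (a2).
\end{proof}

For $l=1$, the right-hand side of \eqref{e:jack} is the jackknife combination $nH_n-(n-1)H_{n-1}$. To use the identity for all $l$, we expand in the functions
\[
e_0(n)=1,\qquad e_j(n)=\frac1{n(n+1)\cdots(n+j-1)},\quad j\ge1 .
\]

\begin{proposition}\label{p:expansion}
Let $s\ge q+2$. For every problem in $\Pc(d,s)$, there are numbers $\beta_0=\theta$ and $\beta_1,\dots,\beta_{s-1}$ with $|\beta_j|\le Cd^j$ such that, whenever $0\le l\le q$ and $n\ge\max\{q+2,\ d/(2k+2)\}$,
\begin{gather}
\Big|\Eb[Z_{n,l}]-\sum_{j=0}^{s-1}\beta_j\,(1-j)_l\,e_j(n)\Big|\le C\Big(\frac dn\Big)^{s/2},\label{e:exp}\\
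\Var Z_{n,l}\le\frac Cn .\label{e:var}
\end{gather}
\end{proposition}

\begin{proof}
Let $\Xi_b$ be the average of $\xi_{i_1}\otimes\dots\otimes\xi_{i_b}$ over distinct indices. By \eqref{e:deriv}, $Z_{n,l}$ is a linear combination, with coefficients depending only on $l$, of the statistics
\begin{equation}\label{e:blocks}
D^p\psi(S)\big[S^{\otimes(p-b)},\Xi_b\big],\qquad0\le b\le p\le l .
\end{equation}
Put
\[
\Omega=\|S\|+\frac1n\Big\|\sum_i\xi_i\Big\|+\frac1n\Big(\sum_i\|\xi_i\|^2\Big)^{1/2}.
\]
For every $b$-linear form $A$ and every $t\ge2$, we have
\begin{equation}\label{e:moments}
|A[\Xi_b]|\le C\|A\|\,\Omega^b,\qquad\|\Omega\|_{\Lc_t}\le C_t\sqrt{d/n}.
\end{equation}
Indeed, inclusion--exclusion expresses a sum over distinct indices through sums in which the indices are equal within the blocks of a partition and otherwise free. A block of size one contributes the factor $\|\sum_i\xi_i\|$. A block of size $j\ge2$ contributes at most $\sum_i\|\xi_i\|^j\le(n\Omega)^j$. This proves the first inequality.

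For the second, independent centered vectors in a Euclidean space satisfy
\[
\Big\|\sum_i\zeta_i\Big\|_{\Lc_t}\le C_t\Big(\sum_i\|\zeta_i\|_{\Lc_t}^2\Big)^{1/2},
\]
by symmetrization and Kahane's inequality \cite{LT}. We apply this conditionally on $w$ and use $\|\xi\|_{\Lc_t}\le C_t\sqrt d$ and $\|w_1\|_{\Lc_t}\le C_t/n$.

\emph{The expectation.} The statistic $Z_{n,l}$ is linear in $\psi$. We split $\psi$ into its Taylor polynomial of degree $s-1$ at $0$ and a remainder. The $p$-th derivative of the remainder at $S$ has norm at most $\|S\|^{s-p}$. By \eqref{e:blocks} and \eqref{e:moments}, the remainder contributes at most $C\,\Eb[\Omega^s]\le C(d/n)^{s/2}$.

Consider a Taylor term $A[y^{\otimes p}]$, where $1\le p<s$ and $\|A\|\le1$. We expand $\Eb A[S^{\otimes p}]$ and group the index tuples by their pattern of equal indices. A pattern with blocks of sizes $p_1,\dots,p_b$ occurs $(n)_b$ times, and
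\[
\Eb[w_1^{p_1}\cdots w_b^{p_b}]=p_1!\cdots p_b!\;e_p(n).
\]
Patterns with a block of size one contribute zero, because $\Eb[\xi]=0$. Every other pattern has $b\le p/2$. It contributes $(n)_be_p(n)$ times a number that does not depend on $n$ and is at most $Cd^{p/2}$ in absolute value.

The ratio $e_{p-i}(n)/e_p(n)$ is a monic polynomial in $n$ of degree $i$. Hence, $(n)_be_p(n)$ is a fixed linear combination of the functions $e_j(n)$ with $p-b\le j\le p$. For these $j$, we have $j\ge1$ and $d^{p/2}\le d^j$. For the Taylor polynomial, we conclude that $H_n=\sum_{j<s}\beta_je_j(n)$ for all $n\ge1$, with $\beta_j$ as claimed.

It remains to insert $H_n=e_j(n)$ into \eqref{e:jack}. We have $ne_j(n)=n!/(n+j-1)!$. By induction on $l$, the $l$-th backward difference of this sequence is $(1-j)_l\,(n-l)!/(n+j-1)!$. The right-hand side of \eqref{e:jack} is therefore $(1-j)_l\,e_j(n)$, which proves \eqref{e:exp}.

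\emph{The variance.} It suffices to treat one statistic \eqref{e:blocks}. We write it as $Y=A(S)[\Xi_b]$, where $A(y)$ is a symmetric $b$-linear form. Since $s\ge q+2$, the function $A$ and its first two derivatives are bounded by $C(1+\|y\|)^{q+2}$. Let
\[
S'=\frac{\sum_{i>1}V_i\xi_i}{\sum_{i>1}V_i},\qquad\Delta=S-S'=w_1(\xi_1-S').
\]
Let $\Xi'$ be $\Xi_b$ with $\xi_1$ replaced by $0$, and let $\Xi''$ be the tensor $\Xi_{b-1}$ formed from $\xi_2,\dots,\xi_n$. Then
\[
Y=A(S)[\Xi']+\frac bnA(S)[\xi_1,\Xi''],
\]
where the last term is absent if $b=0$. The variable $Y'=A(S')[\Xi']$ does not depend on $(V_1,X_1)$. Taylor's formula gives
\[
Y-Y'=w_1\,DA(S')[\xi_1-S',\Xi']+\frac bnA(S')[\xi_1,\Xi'']+R,
\]
with $|R|\le\Omega'\big(\|\Delta\|^2+\|\Delta\|\,\|\xi_1\|/n\big)$. Here, every moment of $\Omega'$ is bounded by a constant, by \eqref{e:moments} and $d\le Cn$. H\"older's inequality yields $\|R\|_{\Lc_2}\le Cd/n^2\le C/n$.

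The other two terms form an affine function of $\xi_1$. Its coefficients are independent of $\xi_1$ and have $\Lc_2$-norm at most $C/n$. The first part of (a2) therefore gives $\|Y-Y'\|_{\Lc_2}\le C/n$.

The Efron--Stein inequality \cite{BLM} states that a function $Y$ of independent variables satisfies $\Var Y\le\sum_i\Eb(Y-Y_i)^2$ whenever $Y_i$ does not depend on the $i$-th variable. Applied to the pairs $(V_i,X_i)$, it gives $\Var Y\le n\,\Eb(Y-Y')^2\le C/n$.
\end{proof}

Let $n_i=\lfloor N/i\rfloor$. For a linear combination $L=\sum_{i,l}\lambda_{il}Z_{n_i,l}$ with $i\le k+1$ and $l\le q$, define
\[
m_j(L)=\sum_{i,l}\lambda_{il}\,(1-j)_l\,N^je_j(n_i).
\]
If the coefficients are bounded by $C$, Proposition~\ref{p:expansion} gives
\begin{equation}\label{e:comb}
\Eb[L]=\sum_{j<s}\frac{\beta_j}{N^j}\,m_j(L)+O(\tau^{s/2}),\qquad
\Big|\frac{\beta_j}{N^j}\Big|\le C\tau^j,\qquad\Var L\le\frac CN .
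\end{equation}

\begin{theorem}\label{t:upper}
Let $s\ge2r$. For $N\ge N_0$, there is a unique combination $T=\sum_{i=1}^k\sum_{l=0}^q\lambda_{il}Z_{n_i,l}$ with $m_0(T)=1$ and $m_j(T)=0$ for $0<j<r$. It is a $(k,q)$-estimator that does not depend on $d$, and for $1\le d\le N$,
\[
B(T)\le C\Big(\frac dN\Big)^{k(q+1)},\qquad\sigma(T)\le CN^{-1/2}.
\]
\end{theorem}

\begin{proof}
As $N\to\infty$, the entries $(1-j)_lN^je_j(n_i)$ of this $r\times r$ system converge to $(1-j)_l\,i^j$. As sequences in $j$, these limits form a basis of the solutions of the linear recurrence with characteristic polynomial $\prod_{i=1}^k(z-i)^\nu$. A solution is determined by its first $r$ terms, so the limiting matrix is invertible. For $N\ge N_0$, the system therefore has a unique solution, bounded by $C$. The claims follow from \eqref{e:comb}.
\end{proof}

For $k=1$, the coefficients do not depend on $N$. The estimator for $q=1$ is
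\begin{equation}\label{e:onesolve}
T=\frac1N\sum_{i=1}^NF(\hat u,X_i),\qquad
\hat u\in\operatorname*{argmin}_{u\in U}\sum_{i=1}^NV_iF(u,X_i),
\end{equation}
and the estimator for $q=2$ is $Z_{N,1}+\frac12Z_{N,2}$.

\begin{corollary}\label{c:rate}
Let $s\ge2r$, $N\ge N_0$ and $1\le d\le N$. With the infimum taken over all $(k,q)$-estimators,
\[
c\big(N^{-1/2}+\tau^r\big)\le\inf_T\sup_{\Pc(d,s)}\big(\Eb(T-\theta)^2\big)^{1/2}\le C\big(N^{-1/2}+\tau^r\big).
\]
In particular, for $d=\lfloor N^\alpha\rfloor$ with $0<\alpha<1$, a worst-case error $O(N^{-1/2})$ is attainable if and only if
\[
k(q+1)\ge\frac1{2(1-\alpha)} .
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{t:upper}. By Theorem~\ref{t:lower}, either $B(T)\ge c\tau^r$ or $\sigma(T)\ge c\tau^\rho\ge c\tau^r$. For the term $N^{-1/2}$, take $F(u,x)=x$ and $X\sim\mathcal N(\mu,1)$ with $\mu\in\{0,N^{-1/2}\}$. The two laws of the sample are at total variation distance less than $\frac12$, so every estimator has error at least $cN^{-1/2}$ under one of them.
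\end{proof}

Theorems~\ref{t:lower} and~\ref{t:upper} show that the least worst-case bias has order $\tau^r$ under every bound on the standard deviation between $CN^{-1/2}$ and $c\tau^\rho$. We now show that this ends at the order $\tau^\rho$. Beyond it, a random choice of the solves removes further bias.

\begin{theorem}\label{t:threshold}
Let $s\ge2r+2$, $N\ge N_0$ and $1\le d\le N$.
\begin{itemize}
\item[(i)] If $q\ge1$, there is a $(k,q)$-estimator with
\[
B(T)\le C\tau^{r+1},\qquad\sigma(T)\le C\big(N^{-1/2}+\tau^\rho\big).
\]
\item[(ii)] If $q=0$ and $12k\tau\le\delta\le1$, there is a $(k,0)$-estimator with
\[
B(T)\le C\delta\tau^r,\qquad\sigma(T)\le C\big(N^{-1/2}+\delta^{-1/2}\tau^\rho\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $T_0$ be the estimator of Theorem~\ref{t:upper}. Let $L_0$ be the combination of the same statistics with $m_{r-1}(L_0)=1$ and $m_j(L_0)=0$ for $j<r-1$. Define $T_1$ and $L_1$ in the same way from the sample sizes $n_2,\dots,n_{k+1}$. By the argument of Theorem~\ref{t:upper}, all coefficients exist and are bounded. The recurrences used there give
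\[
m_r(L_0)\to\nu\sum_{i=1}^ki,\qquad m_r(L_1)\to\nu\sum_{i=2}^{k+1}i\qquad\text{as }N\to\infty .
\]
The two limits differ by $r$. Hence, there is a number $\gamma$ with $|\gamma|\le C$ and
\[
m_r(T_0+\gamma L_0)+m_r(T_1-\gamma L_1)=0 .
\]
We toss a fair coin and compute either $T_0+\gamma L_0$ or $T_1-\gamma L_1$. Each choice needs $k$ solves. The average of the two combinations has $m_0=1$ and $m_1=\dots=m_r=0$, so \eqref{e:comb} gives the bound on the bias. Since $r\ge2$, each choice separately has root-mean-square error at most $C(N^{-1/2}+\tau^{r-1})$.

(ii) For a set $A$ of $p\ge1$ sample sizes, let
\[
T(A)=\sum_{n\in A}\frac{Z_{n,0}}{e_{p-1}(n)\prod_{n'\in A\setminus\{n\}}(n-n')},\qquad T(\emptyset)=0 .
\]
This is the divided difference of $Z_{n,0}/e_{p-1}(n)$ on $A$. Suppose that $Z_{n,0}$ is replaced by $e_j(n)$. For $j<p$, the ratio $e_j/e_{p-1}$ is a monic polynomial of degree $p-1-j$. Thus, $T(A)$ becomes $1$ for $j=0$ and $0$ for $0<j<p$. For $j=p$, the ratio is $1/(n+p-1)$, and $T(A)$ becomes $(-1)^{p-1}/\prod_{n\in A}(n+p-1)$.

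Put $n_*=\lceil2d/\delta\rceil$, so that $2\le n_*\le3d/\delta\le n_k/2$. With $A=\{n_1,\dots,n_{k-1}\}$, define
\[
T_*=T(A),\quad T_0=T(A\cup\{n_k\}),\quad T_1=T(A\cup\{n_*\}),\quad
\gamma=\frac{n_*+k-1}{n_k-n_*}.
\]
We have $\gamma\le Cn_*/N\le C\tau/\delta$. The coefficients of the variables $Z_{n_i,0}$ are bounded, and the coefficient of $Z_{n_*,0}$ in $T_1$ is $O((\tau/\delta)^{k-1})$. By the choice of $\gamma$, the combination $(1+\gamma)T_0-\gamma T_1$ reproduces $e_0$ and annihilates $e_1,\dots,e_k$. By \eqref{e:exp}, its bias is at most
\[
C\tau^{k+1}+C(\tau/\delta)^k\delta^{k+1}\le C\delta\tau^k .
\]

This combination uses $k+1$ solves. We obtain the same expectation with $k$ solves by computing
\[
T=\begin{cases}
T_*+(1+2\gamma)(T_0-T_*)&\text{with probability }(1+\gamma)/(1+2\gamma),\\
T_*-(1+2\gamma)(T_1-T_*)&\text{with probability }\gamma/(1+2\gamma).
\end{cases}
\]
Proposition~\ref{p:expansion}, together with $|\theta|\le1$ in the case $k=1$, gives
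\begin{align*}
\|T_0-\theta\|_{\Lc_2}&\le C(N^{-1/2}+\tau^k),\\
\|T_*-\theta\|_{\Lc_2}&\le C(N^{-1/2}+\tau^{k-1}),\\
\|T_1-\theta\|_{\Lc_2}&\le C(n_*^{-1/2}+\tau^{k-1}).
\end{align*}
The first branch of $T$ equals $T_0+2\gamma(T_0-T_*)$. Consequently,
\begin{align*}
\Eb(T-\theta)^2&\le C\big(N^{-1}+\tau^{2k}+\gamma^2\tau^{2k-2}\big)+C\gamma\big(n_*^{-1}+\tau^{2k-2}\big)\\
&\le C\big(N^{-1}+\delta^{-1}\tau^{2k-1}\big),
\end{align*}
which completes the proof.
\end{proof}

\section{Applications}\label{s:appl}

\subsection{Kernel smoothing}

The case $k=1$, $q=0$ of Theorem~\ref{t:lower} covers every rule that selects the smoothing from the data.

\begin{corollary}\label{c:kernel}
Let the kernel and the bandwidth in \eqref{p:kernel}, or any other replacement of the empirical measure, be chosen from the sample and an independent seed. Let $T$ be any function of the sample, the seed and the resulting optimal value. If $N\ge N_0$, $1\le d\le N$ and $\Var T\le cd/N$ throughout $\Pc(d,s)$, then $B(T)\ge cd/N$.
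\end{corollary}

The problems of Proposition~\ref{p:family} are linear in $x$, but the conclusion does not depend on this. Add the fixed function $f_0(x)=\sqrt{1+\|x\|^2}$ to each of their objectives. The reports change by quantities known to the estimator, and $\theta$ changes by a term that does not involve $a$. The proof of Theorem~\ref{t:lower} therefore applies unchanged, with $B$ and $\sigma$ computed over the modified problems.

These problems are strictly convex and Lipschitz continuous in $x$, so the bias comparison of \cite{DL} applies to each of them. With the normal kernel,
\[
\Eb[\theta_K^{(N)}]=\Eb[\psi(\bar X)]+\Eb[f_0(X+hZ)],\qquad Z\sim\mathcal N(0,I_d).
\]
This expression is continuous in $h$, lies below $\theta$ at $h=0$, and tends to infinity with $h$. Each problem thus has a bandwidth for which \eqref{p:kernel} is exactly unbiased. Nevertheless, no choice from the sample with variance at most $cd/N$ achieves a worst-case bias below $cd/N$.

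The estimator \eqref{e:onesolve} avoids this barrier because it uses the solution, rather than only the value. Like \eqref{p:kernel}, it needs one solve and is never smaller than $\theta_{SAA}^{(N)}$. It needs no bandwidth, no integration and no convexity in $x$. On $\Pc(d,4)$, its bias is $O((d/N)^2)$ and its variance is $O(1/N)$. It extends the range of error $O(N^{-1/2})$ from $d\le N^{1/2}$ to $d\le N^{3/4}$, and no $(1,1)$-estimator reaches a larger power of $N$.

\subsection{Regression and portfolio problems}

Let $U$ be the whole space and
\[
F(u,x)=\varphi(u)+\Phi_0(x)+\langle u,\Phi_1(x)\rangle,
\]
where $\varphi$ is strongly convex and has bounded continuous derivatives of orders $3,\dots,s$. The Hessian of $\psi$ in the variable corresponding to $\Phi_1$ is $-(D^2\varphi(\hat u))^{-1}$. Differentiating this formula bounds the derivatives of $\psi$ of orders $2,\dots,s$. If the optimal value and the optimal solution are bounded, then (a1) holds after rescaling.

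One example is mean--variance portfolio selection with a known covariance matrix and smooth convex transaction costs, where $\Phi_1(x)=-x$. Another is least-squares regression with a smooth convex penalty and known second moments of the predictors $Z$. There, $\Phi_0=Y^2$ and $\Phi_1=-2YZ$, where $Y$ is the response. For a bounded response and standard normal predictors, (a2) holds after rescaling, with $d$ equal to the number of predictors.

\subsection{Nonsmooth problems}

The LASSO, classification and Average Value-at-Risk problems of \cite{DL} need not satisfy (a1), and we claim no rates for them. The jackknife identity, however, needs no smoothness. Suppose that $U$ is compact, $F(\cdot,x)$ is continuous and $\Eb\sup_u|F(u,X)|<\infty$. Then $\Gamma$ is concave and Lipschitz continuous in each weight $v_i$. Its derivative exists almost everywhere and equals $F(\hat u,X_i)$ for every optimal solution $\hat u$. Formula \eqref{e:stein} holds for Lipschitz functions, so the estimator \eqref{e:onesolve} satisfies
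\[
\Eb[T]=NH_N-(N-1)H_{N-1}.
\]

\section{Conclusions}

For the smooth problems considered here, the number of solves determines the attainable order of the error. Each solve of order $q$ contributes a factor $(d/N)^{q+1}$ to the bias. Below the threshold $(d/N)^\rho$ for the standard deviation, no smoothing, adaptivity or randomization improves this order in the worst case.

The lower bound concerns estimators that access the objective only through solves. It does not restrict formulas derived for one fully specified model. Our constants depend on $k$, $q$ and $s$. The case in which the number of solves grows with $N$ remains open here, as do the rates for nonsmooth problems.

\begin{thebibliography}{99}\small

\bibitem{AN} E. Anderson and H. Nguyen, When can we improve on sample average approximation for stochastic optimization?, arXiv:1907.08334.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

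\bibitem{CS} J. E. Cavanaugh and R. H. Shumway, A bootstrap variant of AIC for state-space model selection, \emph{Statist. Sinica} 7 (1997).

\bibitem{CK} W. Chang and A. K. Kuchibhotla, Sharp debiasing for smooth functional estimation in Banach spaces, arXiv:2604.01470.

\bibitem{DL} D. Dentcheva and Y. Lin, Bias reduction in sample-based optimization, arXiv:2103.07553.

\bibitem{DLP} D. Dentcheva, Y. Lin and S. Penev, Stability and sample-based approximations of composite stochastic optimization problems, arXiv:2201.01338.

\bibitem{DS} A. Derumigny and J. Schmidt-Hieber, On lower bounds for the bias-variance trade-off, arXiv:2006.00278.

\bibitem{GL} R. D. Gill and B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound, \emph{Bernoulli} 1 (1995).

\bibitem{GJB} R. Giordano, M. I. Jordan and T. Broderick, A higher-order Swiss army infinitesimal jackknife, arXiv:1907.12116.

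\bibitem{GHR} V. Gupta, M. Huang and P. Rusmevichientong, Debiasing in-sample policy performance for small-data, large-scale optimization, \emph{Oper. Res.} 72 (2024).

\bibitem{ILW} G. Iyengar, H. Lam and T. Wang, Optimizer's information criterion: dissecting and correcting bias in data-driven optimization, arXiv:2306.10081.

\bibitem{JH} J. Jiao and Y. Han, Bias correction with jackknife, bootstrap, and Taylor series, arXiv:1709.06183.

\bibitem{Kol} V. Koltchinskii, Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank, arXiv:2205.10280.

\bibitem{KZ} V. Koltchinskii and M. Zhilova, Efficient estimation of smooth functionals in Gaussian shift models, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 57 (2021).

\bibitem{LL} H. Lam and Z. Liu, Bootstrap in high dimension with low computation, arXiv:2210.10974.

\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

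\bibitem{LSMDW} L. Lin, F. Su, W. Mou, P. Ding and M. Wainwright, When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators, arXiv:2411.02909.

\bibitem{MMW} W.-K. Mak, D. P. Morton and R. K. Wood, Monte Carlo bounding techniques for determining solution quality in stochastic programs, \emph{Oper. Res. Lett.} 24 (1999).

\bibitem{Rub} D. B. Rubin, The Bayesian bootstrap, \emph{Ann. Statist.} 9 (1981).

\bibitem{TWW} J. F. Traub, G. W. Wasilkowski and H. Wo\'zniakowski, \emph{Information-Based Complexity}, Academic Press, 1988.

\end{thebibliography}

\end{document}
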